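# How much importance weighting? Exact risk and the critical exponent in high dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Under covariate shift, the density ratio is often raised to an exponent before it is used as a weight, and fits with several exponents may be averaged. Classical asymptotics do not identify the best exponent, because an endpoint is always optimal to first order. We determine the asymptotic target risk of weighted least-squares estimators, and of their averages, when the number $p$ of basis functions grows with the sample size $n$. The weights need no moments and the misspecification needs no structure. A fit with weight $w$ behaves as if its weight were $w/(w+c)$, with $c$ fixed by $p/n$. Hence the density ratio $\delta$ is not the weight that removes the shift. The correct weight is $\delta/(1-p\delta/n)$, and no convex average of weighted fits can correct the part of $\delta$ above $n/p$. For large shifts there is a critical exponent, at which the Kullback–Leibler divergence of the tempered distribution from the source equals $\log(n/p)$. Under a covariance ordering, tempering at this exponent is minimax among all estimators, with the exact constant, for every monotone misspecification profile and every noise level. Finally, the best average can be learned from the data if the divergence of the target from the source is below $\log n$, and cannot be learned if it is above.

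## 1 Introduction

A prediction rule is often trained on one population and used on another. Under covariate shift the two populations share the conditional law of the response but differ in the law of the covariates. If the working model is misspecified, the usual remedy is to weight each observation by the density ratio $\delta$ (Shimodaira, 2000). Risk bounds for this method rest on bounds for $\delta$ or its moments (Cortes et al., 2010; Ma et al., 2023; Ge et al., 2024; Liu et al., 2026).

Since full weighting can be unstable, Shimodaira (2000) and Sugiyama et al. (2007) used the tempered weight $\delta^\lambda$ with $0\le\lambda\le1$. Zhang et al. (2026) proposed averaging over exponents, using a criterion that treats the fully weighted fit as unbiased. Their experiments show that an interior exponent can beat both endpoints. In their theory, however, the dimension is fixed and $\delta$ is bounded. Then $\lambda=1$ is already asymptotically optimal under misspecification, and $\lambda=0$ is optimal under correct specification. The questions behind the method remain open. Which degree of correction is best? Could a different estimator do better? When can the best choice be learned?

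This paper answers these questions for high-dimensional least squares. Theorem 1 gives the exact risk of weighted fits and their averages, and Theorem 2 identifies the shifts that reweighting can remove. Theorems 3–5 establish three regimes for large shifts. They are summarized below, with $\mathrm{KL}$ denoting the divergence of the target from the source.

| Size of shift | Full weighting | Best average |
|---|---|---|
| $\mathrm{KL}<\log(n/p)$ | consistent | learnable |
| $\log(n/p)<\mathrm{KL}<\log n$ | inconsistent | learnable |
| $\mathrm{KL}>\log n$ | inconsistent | not learnable |

In the last two regimes the critical exponent is interior and depends only on the covariate distributions and on $n/p$. The middle regime is absent when $p$ is fixed.

Several ingredients have precedents. The map $w\mapsto w/(w+c)$ occurs in the equation of Marchenko and Pastur (1967), and the leave-one-out method follows El Karoui et al. (2013). Exact risks of ensembles are known for subsampling and for weights that are asymptotically free of the data (LeJeune et al., 2020; Du and Patil, 2024). Such weights do not move the fit toward a target. Stromberg et al. (2025) found that the best class weight in a Gaussian mixture can exceed the ratio of priors. Niu et al. (2025) used a factor of the same form as our corrected weight to debias inverses of sampled Gram matrices. The threshold $\log n$ for importance sampling of a mean is due to Chatterjee and Diaconis (2018). The transition at the critical exponent resembles freezing in the random energy model (Derrida, 1981). To our knowledge, the risk formula for unrestricted covariate-dependent weights is new, as are the critical exponent for regression and its minimax property.

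Section 2 describes the setting and Section 3 the averaging procedure. Section 4 states the results, Section 5 works out two examples, and Section 6 concludes. Proofs are in the Supplementary Material.

## 2 Problem setup

### 2.1 Covariate shift

We observe independent pairs $(x_i,y_i)$, $i=1,\dots,n$, from a source distribution $P$. The target distribution $Q$ has density $\delta(x)$ with respect to $P$. Under both, $y=f(x)+\varepsilon$ with $E(\varepsilon\mid x)=0$. Expectations without a subscript refer to $P$.

The working model is $h(x)^\top\theta$ with $h\in\mathbb R^p$. Least-squares predictions do not depend on the basis, so we normalize $E(hh^\top)=I$. Let $\Sigma_Q=E_Q(hh^\top)$, let $\theta^*$ minimize the target prediction risk, and let $b=f-h^\top\theta^*$ be the approximation error. The excess risk is

$$\mathcal E(\theta)=E_Q(y-h^\top\theta)^2-E_Q(y-h^\top\theta^*)^2=(\theta-\theta^*)^\top\Sigma_Q(\theta-\theta^*).$$

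All objects may depend on $n$, and limits are taken as $n\to\infty$. Put $\gamma=p/n<1$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms.

### 2.2 Effective weights

Let $w(x)\ge0$ satisfy $P(w>0)>\gamma$. It is either nonrandom or computed from independent data, on which we then condition. Let $\hat\theta_w$ minimize $\sum_iw(x_i)\{y_i-h(x_i)^\top\theta\}^2$, taking the solution of least norm if there are several. The tempered estimator $\hat\theta(\lambda)$ uses $w=\delta^\lambda$.

Define the *effective weight* of $w$ by

$$v=\frac1\gamma\,\frac{w}{w+c_w},\qquad\text{where }c_w>0\text{ is the unique constant with }E(v)=1.\tag{1}$$

Thus $v<n/p$, however large $w$ is. Let $P_v$ be the law with density $v$ with respect to $P$, and let $E_v$ be its expectation. Set

$$\Sigma_v=E_v(hh^\top),\qquad\theta_v=\Sigma_v^{-1}E_v(hy),\qquad r_v=y-h^\top\theta_v.$$

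For two effective weights define

$$V(v,v')=\frac{\gamma E(vv'r_vr_{v'})}{1-\gamma E(vv')}.\tag{2}$$

## 3 Importance-weighted jackknife averaging

Fix $M$ and take weight functions $w_1,\dots,w_M$, for example powers of $\delta$. Denote their effective weights by $v_1,\dots,v_M$. For $\pi$ in the unit simplex $\Pi$, put $\hat\theta_{\rm av}(\pi)=\sum_m\pi_m\hat\theta_{w_m}$.

The fully weighted fit will turn out to be biased, so we do not use it as a reference for choosing $\pi$. We instead combine importance-weighted cross-validation (Sugiyama et al., 2007) with jackknife averaging (Hansen and Racine, 2012). Let $\tilde r_{mi}$ be the residual of observation $i$ under the $m$th fit computed without that observation. Given an estimate $\hat\delta$ of the density ratio, choose

$$\hat\pi\in\arg\min_{\pi\in\Pi}\ \frac1n\sum_{i=1}^n\hat\delta(x_i)\Big(\sum_m\pi_m\tilde r_{mi}\Big)^2.\tag{3}$$

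This is a quadratic program.

## 4 Theoretical properties

### 4.1 Exact risk of weighted fits and their averages

Throughout, $c_0>0$ is a fixed constant, which may be arbitrarily small.

**Assumption 1.** We have $p\ge n^{c_0}$, and for every matrix $B$ and $t>0$,

$$P(|h^\top Bh-\operatorname{tr}B|>t)\le2\exp\{-c_0\min(t^2/\|B\|_F^2,\ t/\|B\|)\}.$$

For every fixed $k$, $E|y-h^\top\theta^*|^k\le n^{o(1)}$.

**Assumption 2.** $E(\delta^{1+c_0})\le n^{1/c_0}$ and $\lambda_{\min}(\Sigma_Q)\ge n^{-o(1)}$.

We call $w$ *regular* if $\lambda_{\min}(\Sigma_v)\ge n^{-o(1)}$ and $1-\gamma E(v^2)\ge n^{-o(1)}$.

Assumption 1 imposes concentration under the source only, and restricts $f$ only through its tails. Assumption 2 allows $\delta$ to have infinite variance, and allows the shift to grow with $n$. Regularity excludes degenerate designs and the interpolation threshold, at which about $p$ observations carry all the weight. Section S1 gives sufficient conditions.

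**Theorem 1.** *Suppose that Assumption 1 holds and that $w,w'$ are regular. For nonrandom $a$ and $B$ with $|a|\le1$ and $\|B\|\le1$,*

$$a^\top(\hat\theta_w-\theta_v)=O_p(p^{-1/5}),$$

$$(\hat\theta_w-\theta_v)^\top B(\hat\theta_{w'}-\theta_{v'})=\frac{\operatorname{tr}B}{p}V(v,v')+O_p(p^{-1/5}).$$

*If Assumption 2 also holds and $w_1,\dots,w_M$ are regular, then uniformly over $\Pi$,*

$$\mathcal E\{\hat\theta_{\rm av}(\pi)\}=\mathcal E\Big(\sum_m\pi_m\theta_{v_m}\Big)+\sum_{m,l}\pi_m\pi_lV(v_m,v_l)+O_p(p^{-1/5}).\tag{4}$$

The first term of (4) is the squared bias and the second is the variance. The fit is centered at the population solution for $v$, not for $w$. In particular, full importance weighting acts like the relative density ratio $\delta/(\delta+c)$, which Yamada et al. (2013) introduced as a deliberate regularization. The theorem covers both $p\asymp n$ and $p=o(n)$. The weights may depend on all the covariates, jointly with the response.

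### 4.2 The limit of correction by reweighting

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold.*

*(a) If $\gamma\operatorname{ess\,sup}\delta\le1-n^{-o(1)}$, then $w=\delta/(1-\gamma\delta)$ is regular and has effective weight $\delta$. Up to scale, no other weight does. For this weight, $\theta_v=\theta^*$ for every $f$, and*

$$\mathcal E(\hat\theta_w)=\frac{p\,E\{\delta^2(y-h^\top\theta^*)^2\}}{n-p\,E(\delta^2)}+o_p(1).$$

*(b) Let $w_1,\dots,w_M$ be regular and let $A$ be a covariate event. There is a unit vector $\beta$ such that, for $f=1_Ah^\top\beta$, uniformly over $\Pi$,*

$$\mathcal E\Big(\sum_m\pi_m\theta_{v_m}\Big)=\Big\{Q(A)-\sum_m\pi_mP_{v_m}(A)\Big\}^2+o(1).$$

*For $A=\{\delta>n/p\}$, this is at least $\{E(\delta-n/p)_+\}^2+o(1)$.*

Thus $n/p$ is the largest density ratio that reweighting and convex averaging can correct, even if an oracle chooses $\pi$.

Part (b) also applies to full weighting alone, with $A=\{\delta>v\}$. The bias is then the total variation distance between $Q$ and $P_v$. It does not vanish if $\gamma$ and the law of $\delta$ are fixed and $\delta$ is nonconstant on $\{\delta>0\}$.

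### 4.3 The critical exponent

We next consider shifts that accumulate over many coordinates. Let $P^{(\lambda)}$ be the tempered distribution, with density $\delta_\lambda=\delta^\lambda/E(\delta^\lambda)$. Let $\Sigma(\lambda)$ and $\theta^*(\lambda)$ be its second-moment matrix and least-squares coefficient.

**Assumption 3.**

1. $\gamma=n^{-\vartheta+o(1)}$ with $0<\vartheta<1$, and $\varepsilon\sim N(0,\sigma^2)$ is independent of $x$, with $\sigma>0$ fixed.
2. Under $P$, $\log\delta$ has a log-concave density.
3. The limit $\psi(\lambda)=\lim\log E(\delta^\lambda)/\log n$ exists on $(0,1+c_0)$. It is differentiable and strictly convex, with $\psi(0+)=0$.
4. For each $\lambda\in[0,1]$, the effective weight of $\delta^\lambda$ satisfies $\lambda_{\min}(\Sigma_v)\ge n^{-o(1)}$.

Define

$$I(\lambda)=\lambda\psi'(\lambda)-\psi(\lambda)=\lim\frac{\mathrm{KL}(P^{(\lambda)}\,\|\,P)}{\log n}.$$

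This function is continuous and strictly increasing, with $I(0+)=0$. If $I(1)>\vartheta$, the *critical exponent* $\alpha\in(0,1)$ is the solution of $I(\alpha)=\vartheta$. Equivalently,

$$\mathrm{KL}(P^{(\alpha)}\,\|\,P)\sim\log(n/p).\tag{5}$$

**Theorem 3.** *Suppose that Assumptions 1–3 hold, and fix $\lambda\in(0,1]$.*

*(a) If $I(\lambda)<\vartheta$, then $\mathcal E\{\hat\theta(\lambda)\}=\mathcal E\{\theta^*(\lambda)\}+o_p(1)$. In particular, full weighting is consistent if $I(1)<\vartheta$.*

*(b) If $I(\lambda)>\vartheta$, then $\log\delta/\log n\to\psi'(\alpha)$ in $P_v$-probability, and*

$$\mathcal E\{\hat\theta(\lambda)\}\ge\mathcal E(\theta_v)+\sigma^2(\lambda/\alpha-1)+o_p(1).$$

*Under correct specification, $\mathcal E\{\hat\theta(\lambda)\}\to\sigma^2(\lambda/\alpha-1)$ in probability.*

Below $\alpha$, correction costs no variance. Above $\alpha$, the effective distribution stays at the same level of $\log\delta/\log n$, while the variance due to noise grows linearly in $\lambda$.

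The fixed-dimension variance formula, of order $\sigma^2\gamma E(\delta_\lambda^2)$, misplaces this transition. If $\log\delta$ is Gaussian, that formula diverges for all $\lambda>\alpha/\sqrt2$. The actual variance tends to zero for all $\lambda<\alpha$.

### 4.4 Minimax optimality of the critical exponent

Weighting is useful when the target's best linear predictor fits better in regions that resemble the target. We express this by a profile. For $u\in[0,1]$, let $T_u$ be the event of the form $\{\delta>t\}$ that has source probability $n^{-u}$. For a continuous nonincreasing $g:[0,1]\to(0,\infty)$, define

$$\mathcal F_g=\big\{f:\ E(b^2\mid T_u)\le g(u)\ \text{for all }u\in[0,1],\quad E\exp(|b|/\log n)\le2\big\}.$$

The second condition only supplies the moments in Assumption 1. The worst-case limiting risk of a sequence of estimators is

$$R_g(\hat\theta)=\inf\Big\{t:\ \sup_{f\in\mathcal F_g}\Pr\{\mathcal E(\hat\theta)>t\}\to0\Big\}.$$

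**Theorem 4.** *Suppose that Assumptions 1–3 hold and $I(1)>\vartheta$.*

*(a) Every estimator satisfies $R_g(\hat\theta)\ge g(\vartheta)$. This includes estimators that know $g$, $\sigma$ and both covariate distributions.*

*(b) For $\lambda\in(0,1]$ with $\lambda\ne\alpha$,*

$$R_g\{\hat\theta(\lambda)\}\ge g\{I(\lambda\wedge\alpha)\}+\sigma^2(\lambda/\alpha-1)_+.$$

*(c) If $0<\lambda<\alpha$ and $\Sigma_Q\preceq K\Sigma(\lambda)$ for a constant $K$, then $R_g\{\hat\theta(\lambda)\}\le Kg\{I(\lambda)\}$.*

*Consequently, if $\Sigma_Q\preceq\Sigma(\lambda)$ for all $\lambda<\alpha$, the minimax risk equals $g(\vartheta)$. It is attained by $\hat\theta(\lambda_n)$ when $\lambda_n\uparrow\alpha$ sufficiently slowly.*

The ordering holds when $h$ is independent of $\delta$. It also holds for linear models with centered Gaussian covariates whose target covariance is dominated by the source covariance. In these cases no averaging, clipping or nonlinear procedure improves on tempering in the worst case. If $g$ is strictly decreasing, every fixed exponent in $(0,1]$ other than $\alpha$ is strictly worse. The rule (5) involves neither the responses, nor $g$, nor $\sigma$.

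### 4.5 When the best average can be learned

For a particular $f$, another exponent or an average may beat the minimax choice. The last theorem says when the data can find it.

**Theorem 5.** *Suppose that Assumptions 1 and 2 hold.*

*(a) Let $w_1,\dots,w_M$ be regular. Suppose that, for some $c>0$, $Q(\delta>n^{1-c})\le n^{-c}$ and $n^{-1}\sum_i|\hat\delta(x_i)-\delta(x_i)|=O_p(n^{-c})$. Then*

$$\mathcal E\{\hat\theta_{\rm av}(\hat\pi)\}=\min_{\pi\in\Pi}\mathcal E\{\hat\theta_{\rm av}(\pi)\}+o_p(1).$$

*Under Assumption 3, the condition on $Q$ holds if $I(1)<1$.*

*(b) Suppose that Assumption 3 holds with $I(1)>1$, and fix $\lambda\in(0,\alpha)$. There are two regression functions with the following properties. Under each, the better of $\hat\theta(0)$ and $\hat\theta(\lambda)$ has excess risk $o_p(1)$. Yet every estimator has excess risk at least $1/5$, with probability at least $1/2-o(1)$, under one of the two.*

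Fitting with the full weights thus takes about $pe^{\mathrm{KL}}$ observations, whereas validating with them takes about $e^{\mathrm{KL}}$. This explains how weights that are too unstable for fitting can still select the degree of correction.

## 5 Examples

### 5.1 Exponents outside the unit interval

Let $G\in\{0,1\}$ have $P(G=1)=1/2$ and $Q(G=1)=q\in(1/2,1)$. Let $h$ consist of an intercept and $p-1$ standard Gaussian covariates, independent of $G$ under both distributions. Take $y=G+\varepsilon$ with independent $N(0,\sigma^2)$ noise, and fix $\gamma<1/2$.

As $\lambda$ runs through $\mathbb R$, the effective proportion $t=P_v(G=1)$ increases from $0$ to $1$. By Theorem 2(a), $t=q$ requires $\lambda>1$. By (4), the risk of a single fit tends to

$$(t-q)^2+\gamma\,\frac{4t^2(1-t)^2+\sigma^2\{1+(2t-1)^2\}}{1-\gamma\{1+(2t-1)^2\}}.$$

At $\sigma=0$ the second term is symmetric about $1/2$ and has negative derivative on $(1/2,1)$. For small $\sigma$, the best exponent therefore exceeds one.

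As $\sigma\to0$, the best single exponent has limiting risk bounded away from zero. So does the best convex average over $\lambda\in[0,1]$, because of its bias. Now average two fits with $\lambda\to+\infty$ and $\lambda\to-\infty$, using weights $q$ and $1-q$. The limiting risk approaches

$$2\gamma\sigma^2\{q^2+(1-q)^2\}/(1-2\gamma).$$

Averaging over a wider range of exponents can thus beat both alternatives by an arbitrarily large factor.

### 5.2 An exact U-shaped risk curve

Let $x\sim N(0,I_{p-1})$ under the source, with $h=(1,x^\top)^\top$ and $\gamma=n^{-\vartheta+o(1)}$. The target multiplies the variances of the first $d=\lfloor D\log n\rfloor$ coordinates by a fixed $\varsigma\in(0,1)$. Under $P^{(\lambda)}$ these variances equal $\varsigma_\lambda=(1-\lambda+\lambda/\varsigma)^{-1}$, and

$$I(\lambda)=\tfrac D2(\varsigma_\lambda-1-\log\varsigma_\lambda).$$

Suppose that $I(1)>\vartheta$. With Gaussian noise, the hypotheses of Theorem 4 hold with $K=1$. For $f(x)=x_1^3$ and $\lambda\in(0,1]$, $\lambda\neq\alpha$,

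$$\mathcal E\{\hat\theta(\lambda)\}\ \xrightarrow{p}\ 9\varsigma(\varsigma_{\lambda\wedge\alpha}-\varsigma)^2+(\sigma^2+6\varsigma_\alpha^3)(\lambda/\alpha-1)_+.\tag{6}$$

The limit decreases up to $\alpha$ and then increases linearly. Section S3 verifies these statements.

## 6 Concluding remarks

In high-dimensional least squares, importance weights saturate at $n/p$. This determines the bias of full weighting, the shifts that can be corrected, and the critical exponent.

The analysis is limited to squared loss, a fixed number of candidates, and source features whose quadratic forms concentrate. The exact minimax constant uses a covariance ordering, without which Theorem 4(c) loses the factor $K$. The behavior exactly at the thresholds is not treated.

# Supplementary Material

## S1 Further discussion of regularity conditions

The inequality in Assumption 1 holds for independent, centered, uniformly sub-Gaussian coordinates (Rudelson and Vershynin, 2013). It also holds for centered vectors with the convex concentration property (Adamczak, 2015). An intercept may be added, since it contributes only a sub-Gaussian linear term. Taking $B=aa^\top$ shows that unit linear forms in $h$ are uniformly sub-Gaussian.

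Suppose that $P(|a^\top h|\le\eta)\le\gamma/2$ for a fixed $\eta>0$ and all unit $a$. This holds for Gaussian covariates when $p\asymp n$. Since $v\le1/\gamma$, every weight then has $\Sigma_v\succeq\eta^2I/2$.

For the second regularity condition, note that $1-\gamma E(v^2)=E_v\{c_w/(w+c_w)\}$. This is bounded below if $\gamma$ stays away from one and $w$ takes values in a fixed compact subset of $(0,\infty)$. Lemma 5 verifies the condition for tempered weights under Assumption 3.

## S2 Proofs of the theoretical results

We use the following conventions.

- $X\lesssim Y$ means $X\le n^{o(1)}Y$, with a nonrandom factor.
- $\Delta$ denotes a nonrandom sequence $n^{o(1)}p^{-1/2}$, and $c,C$ denote positive constants. All three may change between lines.
- An event is *overwhelming* if its complement has probability $O(n^{-k})$ for every $k$.
- Subscripts $-i$ and $-ij$ indicate deleted observations.

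By Markov's inequality and a diagonal argument, a variable whose fixed moments are all $\lesssim1$ is itself $\lesssim1$ with overwhelming probability.

In Lemmas 1–4 and the proof of Theorem 1, equivariance lets us take $\theta^*=0$. We also rescale $w$ so that $c_w=1$, and put

$$s=\frac w{1+w}=\gamma v,\qquad\kappa=1-\gamma E(v^2)=E_v(1-s),\qquad S=\frac1p\sum_iw_ih_ih_i^\top.$$

By Bernstein's inequality, with overwhelming probability,

$$p^{-1}\sum_is_i=1+O(\Delta),\qquad p^{-1}\sum_is_i(1-s_i)=\kappa+O(\Delta).\tag{S1}$$

### S2.1 Auxiliary lemmas

Assumption 1 is in force throughout. In Lemmas 2–4 the weights are regular.

**Lemma 1.** *Let $\varphi\ge0$ satisfy $E\varphi\le1$ and $E\varphi^{1+c}\le n^C$. Uniformly over such $\varphi$ and unit vectors $a$,*

$$E\{\varphi(a^\top h)^4\}+E(\varphi y^4)\lesssim1,\qquad\|E(\varphi hh^\top)-(E\varphi)I\|_*\lesssim p^{1/2}.$$

*Proof.* Let $X$ be $a^\top h$ or $y$. For every fixed $k$, the Jensen and Hölder inequalities give

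$$E(\varphi X^4)\le\{E(\varphi X^{4k})\}^{1/k}\le n^{C/k+o(1)}.$$

This proves the first bound.

If $\|B\|\le1$, then $|h^\top Bh-\operatorname{tr}B|\le p^{1/2}\log n$ outside an event of probability $2\exp(-c\log^2n)$. By Hölder's inequality, that event contributes $o(1)$ to $E(\varphi|h^\top Bh-\operatorname{tr}B|)$. Duality between the spectral and nuclear norms gives the second bound. ∎

The lemma applies to every effective weight, to $\delta$ under Assumption 2, and to $\delta_\lambda$ under Assumptions 2 and 3. It gives $|\theta_v|\lesssim1$ for regular weights. By the Cauchy–Schwarz inequality it also gives, for $0\le\varphi_1\le\varphi$,

$$\|E(\varphi_1hh^\top)\|+|E(\varphi_1hy)|+E(\varphi_1y^2)\lesssim(E\varphi_1)^{1/2}.\tag{S2}$$

**Lemma 2.** *With overwhelming probability, $\lambda_{\min}(S)\gtrsim1$. The same holds after deleting one or two observations.*

*Proof.* Split the retained observations into groups $J_1$ and $J_2$, with $|J_2|=\lceil\kappa n/8\rceil$. Let $S_1$ be the contribution of $J_1$ to $S$. We show that $S_1$ has few small eigenvalues, and then that $J_2$ lifts them.

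By Lemma 1 and the Paley–Zygmund inequality, there is $b_0\gtrsim1$ with $E_v\min(|a^\top h|,1)\ge b_0$ for all unit $a$. Define $\zeta\gtrsim1$ by $14(\zeta\|\Sigma_v\|)^{1/2}=\kappa b_0/32$.

*Step 1.* Let $H=(S_1+\zeta I)^{-1}$ and $q_i^\circ=h_i^\top H_{-i}h_i/p$. The Sherman–Morrison formula gives

$$1\ge\frac1p\operatorname{tr}(HS_1)=\frac1p\sum_{i\in J_1}\frac{w_iq_i^\circ}{1+w_iq_i^\circ}.$$

The matrix $H_{-i}\succeq H$ is independent of $h_i$ and has norm at most $1/\zeta$. Hence, with overwhelming probability, $q_i^\circ\ge\operatorname{tr}H/p-1$ for all $i\in J_1$.

Suppose that $\operatorname{tr}H\ge3p$. Each summand is then at least $2w_i/(1+2w_i)\ge s_i+s_i(1-s_i)/2$. By Bernstein's inequality, the right side is at least $(1-\kappa/8)(1+\kappa/2)-O(\Delta)>1$, a contradiction. So $\operatorname{tr}H<3p$ with overwhelming probability. The span $U$ of the eigenvectors of $S_1$ with eigenvalue at most $\zeta$ then has dimension at most $6\zeta p$.

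*Step 2.* Let $\mathcal T$ be the set of unit vectors within distance $\zeta^{1/2}$ of $U$. Unit vectors outside $\mathcal T$ satisfy $a^\top S_1a\ge\zeta^2$.

On $\mathcal T$ we use the small-ball method of Koltchinskii and Mendelson (2015), conditionally on the first group. The process

$$F(a)=p^{-1}\sum_{i\in J_2}s_i\min(|a^\top h_i|,1)$$

has mean at least $\kappa b_0/8$. For independent random signs $\iota_i$, the vector $\sum_{J_2}\iota_is_ih_i$ has covariance at most $p\Sigma_v$. Symmetrization and contraction therefore give

$$E\sup_{\mathcal T}|F-EF|\le\frac4p(p\|\Sigma_v\|)^{1/2}\{(6\zeta p)^{1/2}+(\zeta p)^{1/2}\}\le\frac{\kappa b_0}{32}.$$

The summands of $pF$ lie in $[0,1]$ and have total variance at most $p$. By Talagrand's inequality (Boucheron et al., 2013, Chapter 12), the supremum is at most twice its mean plus $C\{(pt)^{1/2}+t\}/p$, with probability at least $1-2e^{-t}$. Taking $t=\log^2n$ gives $F\ge\kappa b_0/20$ on $\mathcal T$.

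Finally, $w_i\ge s_i$. The Cauchy–Schwarz inequality and (S1) give $a^\top Sa\ge F(a)^2/2\gtrsim1$ on $\mathcal T$. ∎

**Lemma 3.** *For nonrandom $B$ with $\|B\|\lesssim1$, with overwhelming probability,*

$$\max_i|p^{-1}h_i^\top BS_{-i}^{-1}h_i-p^{-1}\operatorname{tr}B|\le\Delta.$$

*Consequently, if $q_i=h_i^\top S_{-i}^{-1}h_i/p$ and $\hat s_i=w_i/(1+w_iq_i)$, then $\hat s_i=s_i\{1+O(\Delta)\}$ uniformly in $i$. The same holds after deleting one observation.*

*Proof.* The matrix $S_{-i}^{-1}-S^{-1}$ has rank at most one and norm $\lesssim1$. Assumption 1 and Lemma 2 thus give, uniformly in $i$,

$$p^{-1}h_i^\top BS_{-i}^{-1}h_i=p^{-1}\operatorname{tr}(BS^{-1})+O(\Delta).\tag{S3}$$

In particular, the $q_i$ differ from one another by $O(\Delta)$. The identity $\operatorname{tr}(S^{-1}S)=p$ reads

$$1=\frac1p\sum_i\frac{w_iq_i}{1+w_iq_i}=\frac1p\sum_i\Big\{s_i+\frac{(q_i-1)s_i(1-s_i)}{1+(q_i-1)s_i}\Big\}.$$

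Each summand increases with $q_i$. By (S1), the $q_i$ cannot all exceed $1+C\Delta/\kappa$, and cannot all be below $1-C\Delta/\kappa$. Hence $q_i=1+O(\Delta)$. The claim about $\hat s_i=s_i/\{1+(q_i-1)s_i\}$ follows.

Next,

$$\operatorname{tr}B=\operatorname{tr}(BS^{-1}S)=\sum_i\hat s_i\,p^{-1}h_i^\top BS_{-i}^{-1}h_i.$$

With (S1) and (S3), this yields $p^{-1}\operatorname{tr}(BS^{-1})=p^{-1}\operatorname{tr}B+O(\Delta)$. Substituting into (S3) proves the lemma. The argument is unchanged for $n-1$ observations. ∎

Write $e=\hat\theta_w-\theta_v$ and $r=r_v$, and let $\tilde r_i=r_i-h_i^\top e_{-i}$ be the leave-one-out residual. The deletion formulas for least squares are

$$e-e_{-i}=p^{-1}\hat s_i\tilde r_iS_{-i}^{-1}h_i,\qquad w_i(r_i-h_i^\top e)=\hat s_i\tilde r_i.\tag{S4}$$

No bound on $|e|$ is available yet, so we normalize. Put $N=(1+|e|^2)^{1/2}$ and $z=(e^\top,1)^\top/N$.

Since $e_{-i}$ is independent of observation $i$, with overwhelming probability $|\tilde r_i|\lesssim N_{-i}$ and $|h_i|^2\le2p$ for all $i$. By (S4) and Lemmas 2 and 3,

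$$|e-e_{-i}|\le\Delta s_iN_{-i},\qquad N_{-i}=N\{1+O(\Delta)\},\qquad|z-z_{-i}|\le\Delta s_i.\tag{S5}$$

As $z$ is a unit vector and $Es^2\le\gamma$, it follows that $E|z-z_{-i}|^2\lesssim1/n$. Likewise, $E|z_{-i}-z_{-ij}|^2\lesssim1/n$. Primes denote the same objects for $w'$.

The next lemma is a stability calculation of the kind used by Bousquet and Elisseeff (2002).

**Lemma 4.** *Let $\Phi$ be a matrix-valued function of one observation with $E(a^\top\Phi a')^2\le L$ for all unit $a,a'$. Then*

$$E\Big|\frac1n\sum_iz_{-i}^\top\Phi_iz'_{-i}-z^\top(E\Phi)z'\Big|\lesssim(L/n)^{1/2}.$$

*Proof.* Let $D_i=z_{-i}^\top(\Phi_i-E\Phi)z'_{-i}$, and define $D_{ij}$ in the same way from $z_{-ij}$ and $z'_{-ij}$. Both have mean zero given all observations other than $i$, and $D_{ij}$ does not involve observation $j$. Hence, for $i\ne j$,

$$E(D_iD_j)=E\{(D_i-D_{ij})(D_j-D_{ji})\}\le E(D_i-D_{ij})^2\lesssim L/n.$$

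Also $ED_i^2\le L$, so $E(n^{-1}\sum_iD_i)^2\lesssim L/n$. Since $\|E\Phi\|\le L^{1/2}$, replacing $z_{-i}^\top(E\Phi)z'_{-i}$ by $z^\top(E\Phi)z'$ costs $\lesssim(L/n)^{1/2}$ in mean. ∎

**Lemma 5.** *Suppose that Assumption 3 holds, and fix $\lambda\in(0,1]$. Let $v$ be the effective weight of $\delta^\lambda$, and let $A_\lambda=\{\delta>n^{\psi'(\lambda)}\}$.*

*(i) For each $\eta>0$, $P^{(\lambda)}\{|\log\delta/\log n-\psi'(\lambda)|>\eta\}\le n^{-c}$. Moreover, $P(A_\lambda)=n^{-I(\lambda)+o(1)}$.*

*(ii) If $I(\lambda)<\vartheta$, then $v\le2\delta_\lambda$ and $E|v-\delta_\lambda|+\gamma E(v^2)\le n^{-c}$.*

*(iii) If $I(\lambda)>\vartheta$, then $\gamma E(v^2)\to1-\alpha/\lambda$, and $\log\delta/\log n\to\psi'(\alpha)$ in $P_v$-probability.*

*The inequalities hold for all large $n$.*

*Proof.* (i) The first claim is Chernoff's bound under $P^{(\lambda)}$, using differentiability of $\psi$. Markov's inequality for $\delta^\lambda$ gives the upper bound on $P(A_\lambda)$. For $\lambda'$ slightly above $\lambda$, the same concentration under $P^{(\lambda')}$ gives

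$$P(A_\lambda)=E_{P^{(\lambda')}}(1_{A_\lambda}/\delta_{\lambda'})\ge n^{-I(\lambda')-o(1)}.$$

Let $\lambda'\downarrow\lambda$.

(ii) Take $w=\gamma\delta_\lambda$, so that $v=\delta_\lambda/(c_w+\gamma\delta_\lambda)$. By (i), $P^{(\lambda)}(\gamma\delta_\lambda>n^{-c})\le n^{-c}$. Thus $1=Ev\ge(1-n^{-c})/(c_w+n^{-c})$, which gives $v\le\delta_\lambda/(1-2n^{-c})$. Both $v$ and $\delta_\lambda$ have mean one, so $E|v-\delta_\lambda|=O(n^{-c})$. Also,

$$\gamma E(v^2)\le2E\{\delta_\lambda\min(1,2\gamma\delta_\lambda)\}=O(n^{-c}).$$

(iii) By log-concavity, $J_n(u)=-\log P(\delta>n^u)/\log n$ is convex. By (i), it converges near $\psi'(\alpha)$ to the Legendre transform of $\psi$. That function has value $\vartheta$ and derivative $\alpha$ at $\psi'(\alpha)$.

Define $t_n$ by $P(\delta>t_n)=\gamma$. Then $\log t_n/\log n\to\psi'(\alpha)$. By convexity, the one-sided derivatives of $J_n$ tend to $\alpha$ along every sequence tending to $\psi'(\alpha)$. Therefore

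$$G_n(t):=\gamma^{-1}P(\delta>tt_n)\to t^{-\alpha}\quad(t>0),\qquad G_n(t)\le t^{-\alpha-o(1)}\quad(0<t\le1).$$

For $k>0$, let $s_k(t)=t^\lambda/(t^\lambda+k^\lambda)$, and put $\rho=\alpha/\lambda<1$. Integration by parts and dominated convergence give, for $j=1,2$,

$$\gamma^{-1}E\{s_k(\delta/t_n)^j\}=\int_0^\infty G_n\,d(s_k^j)\ \to\ k^{-\alpha}j\,\mathrm B(j-\rho,1+\rho),$$

where $\mathrm B$ is the beta function. The left side is monotone in $k$, so the convergence is locally uniform.

By (1), $\gamma v=s_{k_n}(\delta/t_n)$, where $k_n$ makes the left side equal to one for $j=1$. Hence $k_n$ has a finite positive limit, and

$$\gamma E(v^2)\to\frac{2\,\mathrm B(2-\rho,1+\rho)}{\mathrm B(1-\rho,1+\rho)}=1-\rho.$$

Finally, $P_v(\delta>tt_n)\le G_n(t)$ and $P_v(\delta\le tt_n)\le\int_0^tG_n\,ds_{k_n}$. So $\log(\delta/t_n)$ is tight under $P_v$, which proves the last claim. ∎

### S2.2 Proof of Theorem 1

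Let $\|B\|\lesssim1$ and $\tau=\operatorname{tr}B/p$. By (S4), the normal equations for $w$ are $\sum_i\hat s_i\tilde r_ih_i=0$. Take the inner product with $Be'$, and expand $e'$ by (S4):

$$0=\frac1p\sum_i\hat s_i\tilde r_i\,h_i^\top Be'_{-i}+\frac1p\sum_i\hat s_i\hat s'_i\tilde r_i\tilde r'_i\,\frac{h_i^\top B(S'_{-i})^{-1}h_i}{p}.$$

Divide by $NN'$. With overwhelming probability, $|\tilde r_i|/N$, $|\tilde r'_i|/N'$ and $|h_i^\top Be'_{-i}|/N'$ are all $\lesssim1$. Lemma 3, (S1) and (S5) therefore give

$$\frac1n\sum_i\frac{v_i\tilde r_i\,h_i^\top Be'_{-i}+\tau\gamma v_iv'_i\tilde r_i\tilde r'_i}{N_{-i}N'_{-i}}=O(\Delta).$$

The summand equals $z_{-i}^\top\Phi_iz'_{-i}$, where

$$\Phi=v\,\xi\,(h^\top B,\,0)+\tau\gamma vv'\xi\xi'^\top,\qquad\xi=(-h^\top,r)^\top.$$

Since $v\le1/\gamma$ and $\gamma v'\le1$, Lemma 1 shows that Lemma 4 applies with $L\lesssim1/\gamma$. Define

$$Z=\gamma E\{vv'(r-h^\top e)(r'-h^\top e')\},$$

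where the expectation is over a new observation, with $e$ and $e'$ held fixed. Then $|Z|\lesssim NN'$. Using $E(vrh)=0$, we obtain

$$e^\top\Sigma_vBe'=\tau Z+O_p(\Delta)NN'.$$

Replace $B$ by $\Sigma_v^{-1}B$. By Lemma 1, $|\operatorname{tr}(\Sigma_v^{-1}B)-\operatorname{tr}B|\lesssim\|\Sigma_v-I\|_*\lesssim p^{1/2}$. Thus, for every nonrandom $B$ with $\|B\|\lesssim1$,

$$e^\top Be'=\frac{\operatorname{tr}B}{p}Z+O_p(\Delta)NN'.\tag{S6}$$

We use (S6) three times.

First, take $w'=w$ and $B=aa^\top$ with $|a|\lesssim1$. This gives $a^\top e=O_p(\Delta^{1/2})N$, and likewise for $e'$.

Second, take $B=\gamma E(vv'hh^\top)$. By Lemma 1, its normalized trace is $\gamma E(vv')+O(\Delta)$. Expanding $Z$, and bounding its two linear terms by the first step, gives

$$Z=\gamma E(vv'rr')+\gamma E(vv')Z+O_p(\Delta^{1/2})NN'.$$

Since $1-\gamma E(vv')\ge(\kappa+\kappa')/2\gtrsim1$, it follows that $Z=V(v,v')+O_p(\Delta^{1/2})NN'$.

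Third, take $w'=w$ and $B=I$. Then $N^2-1=V(v,v)+o_p(1)N^2$. As $V(v,v)\lesssim1$, we have $N\lesssim1$ with probability tending to one, and likewise for $N'$.

The first two assertions now follow, with error $O_p(n^{o(1)}p^{-1/4})$.

For (4), expand $\mathcal E$ around $\sum_m\pi_m\theta_{v_m}$. By Lemma 1, $\|\Sigma_Q\|\lesssim1$ and $\operatorname{tr}\Sigma_Q/p=1+O(\Delta)$. Apply the linear bound to the vectors $\Sigma_Q\theta_{v_m}$, and the bilinear formula to $B=\Sigma_Q$. There are finitely many terms, so the error is uniform over $\Pi$. ∎

### S2.3 Proof of Theorem 2

(a) Solving (1) for $w$ shows that $v=\delta$ exactly when $w\propto\delta/(1-\gamma\delta)$. In that case $\Sigma_v=\Sigma_Q$, $\theta_v=\theta^*$ and $1-\gamma E\delta^2\ge1-\gamma\operatorname{ess\,sup}\delta$. So $w$ is regular, and (4) applies.

(b) Let $\varphi$ range over the functions $v_m$, $v_m1_A$, $\delta$ and $\delta1_A$. Put $D_\varphi=E(\varphi hh^\top)-(E\varphi)I$. By Lemma 1,

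$$\|D_\varphi\|_F^2\le\|D_\varphi\|\,\|D_\varphi\|_*\lesssim p^{1/2}.$$

Averaging over the unit sphere shows that some unit $\beta$ has $|D_\varphi\beta|\lesssim p^{-1/4}$ for all these $\varphi$. For $f=1_Ah^\top\beta$ and $v=v_m$,

$$\Sigma_v\{\theta_v-P_v(A)\beta\}=\{D_{v1_A}-P_v(A)D_v\}\beta.$$

Hence $|\theta_v-P_v(A)\beta|\lesssim p^{-1/4}$. In the same way, $|\theta^*-Q(A)\beta|\lesssim p^{-1/4}$ and $\beta^\top\Sigma_Q\beta\to1$. This proves the formula.

For $A=\{\delta>1/\gamma\}$, the bound $v\le1/\gamma$ gives $Q(A)-P_v(A)\ge E(\delta-1/\gamma)_+$. ∎

### S2.4 Proof of Theorem 3

In both cases $\delta^\lambda$ is regular, by Assumption 3 and Lemma 5.

(a) Lemma 5(ii) and (S2) give $|\theta_v-\theta^*(\lambda)|\lesssim n^{-c}$. Applying (S2) with $\varphi_1=\gamma v^2\le v$ gives $V(v,v)\lesssim n^{-c}$. Now use (4).

(b) We have $E(v^2r_v^2)\ge\sigma^2E(v^2)$. Under correct specification, equality holds and $\theta_v=\theta^*$. The claims follow from (4) and Lemma 5(iii). ∎

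### S2.5 Proof of Theorem 4

*A family of regression functions.* Fix $\lambda'\in(0,1)$ with $I(\lambda')<1$, and fix $0<\nu^2<g\{I(\lambda')\}$. Let

$$A=A_{\lambda'},\qquad\beta\sim N(0,\nu^2I/p),\qquad f_\beta=1_Ah^\top\beta.$$

We show that $f_\beta\in\mathcal F_g$ with probability tending to one.

By Lemma 5(i), $Q(A^c)\le n^{-c}$, and $A=T_{u_n}$ with $u_n\to I(\lambda')$. On the event $|\beta|\le2\nu$, (S2) gives

$$|\beta-\theta^*|=|\Sigma_Q^{-1}E_Q(1_{A^c}hh^\top)\beta|\le n^{-c}.\tag{S7}$$

The approximation error is $b=-1_{A^c}h^\top\beta+h^\top(\beta-\theta^*)$. It is uniformly sub-Gaussian, so the tail condition in $\mathcal F_g$ holds for large $n$.

By Lemma 1, the matrices $\Gamma_u=E(hh^\top\mid T_u)$ satisfy $\|\Gamma_u\|\lesssim1$ and $\operatorname{tr}\Gamma_u/p\to1$, uniformly in $u$. Apply Gaussian concentration to $\beta^\top\Gamma_u\beta$ on the grid $n^{-u}=k/n^2$, $n\le k\le n^2$, and take a union bound. Between grid points, use the monotonicity of $n^{-u}\Gamma_u$. This gives $\sup_u\beta^\top\Gamma_u\beta\le\nu^2+o_p(1)$.

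It follows that $E(b^2\mid T_u)\le\nu^2+o_p(1)$ uniformly for $u<u_n$. For $u\ge u_n$, it is $o_p(1)$ uniformly, by (S7). Since $g$ is continuous, positive and nonincreasing, the profile condition holds with probability tending to one.

(a) Choose $\lambda'>\alpha$. With probability tending to one, at most $pn^{-c}$ observations fall in $A$. The other observations carry no information about $\beta$.

Condition on the covariates, the errors, and the projection of $\beta$ onto $\operatorname{span}\{h_i:x_i\in A\}$. The data are then fixed. The remaining component $\beta_\perp$ is a centered isotropic Gaussian vector on a subspace of codimension at most $pn^{-c}$. By Lemma 1, $\beta_\perp^\top\Sigma_Q\beta_\perp$ has conditional mean $\nu^2+o(1)$ and conditional variance $\lesssim1/p$.

By Anderson's inequality, a shifted ellipsoid has no more centered Gaussian measure than the unshifted one. Hence every estimator satisfies

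$$(\hat\theta-\beta)^\top\Sigma_Q(\hat\theta-\beta)\ge\nu^2-o_p(1).$$

By (S7), the same holds for $\mathcal E(\hat\theta)$. Since $f_\beta\in\mathcal F_g$ with probability tending to one, $R_g(\hat\theta)\ge\nu^2$. Let $\nu^2\uparrow g\{I(\lambda')\}$, and then let $\lambda'\downarrow\alpha$.

(b) Choose $\lambda'$ slightly above $\lambda\wedge\alpha$. If $\lambda<\alpha$, then $P_v(A)\le2P^{(\lambda)}(A)\le n^{-c}$. If $\lambda>\alpha$, then $P_v(A)\le P(A)/\gamma\le n^{-c}$.

Fix a bounded sequence of vectors $\beta$ with $f_\beta\in\mathcal F_g$ and $\beta^\top\Sigma_Q\beta\to\nu^2$. By (S2), $|\theta_v|\le n^{-c}$. Together with (S7), this gives $\mathcal E(\theta_v)\to\nu^2$. Add the variance term using (4) and Lemma 5, and take limits in $\nu$ and $\lambda'$ as in (a).

(c) Take any sequence $f\in\mathcal F_g$. As in the proof of Theorem 3(a), $\mathcal E\{\hat\theta(\lambda)\}=\mathcal E(\theta_v)+o_p(1)$ and $\|\Sigma_v-\Sigma(\lambda)\|\le n^{-c}$. The function $h^\top(\theta_v-\theta^*)$ is the $L^2(P_v)$ projection of $b$ onto the working model. Therefore

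$$\mathcal E(\theta_v)\le\{K+o(1)\}E_v(b^2).$$

The effective weight is a continuous increasing function $v(\delta)$, with $v(0)=0$ and $v\le1/\gamma$. Thus

$$E_v(b^2)=\int_0^\infty E(b^2\mid\delta>t)\,\mu(dt),\qquad\mu(dt)=P(\delta>t)\,dv(t),$$

and $\mu$ is a probability measure. Fix $\lambda'\in(0,\lambda)$ and put $t_0=n^{\psi'(\lambda')}$. By Lemma 5(ii) and strict convexity of $\psi$,

$$\mu[0,t_0]=Ev(\delta\wedge t_0)\le2t_0^{\lambda-\lambda'}\frac{E\delta^{\lambda'}}{E\delta^\lambda}\le n^{-c}.$$

The thresholds with $P(\delta>t)<1/n$ have $\mu$-measure at most $1/(n\gamma)=1/p$. Each of these two ranges of thresholds corresponds to a part $\varphi_1\le v$ of polynomially small mass. By the Cauchy–Schwarz inequality and $E_v(b^4)\lesssim1$, they contribute $o(1)$.

For the remaining thresholds, $1/n\le P(\delta>t)\le n^{-I(\lambda')+o(1)}$. There the integrand is at most $g\{I(\lambda')\}+o(1)$. Letting $\lambda'\uparrow\lambda$ proves (c), because the sequence $f$ was arbitrary.

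The final assertion follows from (a), (c), continuity of $g\circ I$ and a diagonal argument. ∎

### S2.6 Proof of Theorem 5

(a) Fix two candidates $w$ and $w'$. By (S5) and the proof of Theorem 1, the quantities $N$, $N'$, $\max_i|\tilde r_i|$ and $\max_i|\tilde r'_i|$ are $\lesssim1$ with probability tending to one.

Let $\bar\delta=\delta\,1\{\delta\le n^{1-c}\}$. The hypotheses give $n^{-1}\sum_i|\hat\delta_i-\bar\delta_i|=O_p(n^{-c})$. So $\hat\delta$ may be replaced by $\bar\delta$ in $n^{-1}\sum_i\hat\delta_i\tilde r_i\tilde r'_i$, at a cost of $o_p(1)$.

Apply Lemma 4 with $\Phi=\bar\delta\xi\xi'^\top$ and $L\lesssim n^{1-c}$. Remove the normalization by (S5), and remove the truncation by (S2). This gives

$$\frac1n\sum_i\hat\delta_i\tilde r_i\tilde r'_i=E_Q\{(y-h^\top\hat\theta_w)(y-h^\top\hat\theta_{w'})\}+o_p(1).$$

Summing over pairs of candidates shows that the criterion in (3) equals the target prediction risk of $\hat\theta_{\rm av}(\pi)$ plus $o_p(1)$, uniformly over $\Pi$. The conclusion follows. The last assertion is Lemma 5(i) at $\lambda=1$, where $\psi'(1)=I(1)$.

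(b) Let $A=A_{\lambda'}$ with $0<\lambda'<\lambda$. Let $A'=\{\delta>n^{1+\eta}\}$ with $0<\eta<I(1)-1$. Take a unit vector $\beta$ with $\beta^\top\Sigma_Q\beta\to1$, as in Section S2.3, and put

$$f_0=1_Ah^\top\beta,\qquad f_1=1_{A\setminus A'}h^\top\beta.$$

By Lemma 5(i), the probabilities $Q(A^c)$, $Q(A'^c)$, $P^{(\lambda)}(A^c)$ and $P(A)$ are all at most $n^{-c}$.

Under $f_0$, (S2) shows that $\theta^*$ and $\theta^*(\lambda)$ are both within $n^{-c}$ of $\beta$. So $\hat\theta(\lambda)$ is consistent, by Theorem 3(a). Under $f_1$, both $\theta^*$ and $E(hy)$ are within $n^{-c}$ of zero. So $\hat\theta(0)$ is consistent, by (4) and $\gamma\le n^{-c}$.

By Markov's inequality, $nP(A')\le n^{-\eta}$. The two laws of the sample are therefore within $n^{-\eta}$ in total variation. The two values of $\theta^*$ are at distance $1+o(1)$ in the $\Sigma_Q$ norm, so no vector has excess risk below $1/5$ under both. This proves the claim. ∎

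## S3 Details for Section 5.2

Let $\chi=d^{-1}\sum_{j\le d}x_j^2$. Then $\log\delta$ is an affine function of $\chi$, so its density is log-concave for $d\ge2$. Moreover, $\delta\le\varsigma^{-d/2}\le n^C$, and

$$\psi(\lambda)=\tfrac D2(\log\varsigma_\lambda-\lambda\log\varsigma),$$

which is strictly convex. The ordering $\Sigma_Q\preceq\Sigma(\lambda)$ follows from $\varsigma\le\varsigma_\lambda$.

The effective weight of $\delta^\lambda$ is a function of $\chi$, bounded by $n=e^{O(d)}$. Under $P_v$, the first $d$ coordinates are therefore spherically symmetric. Chi-squared tail bounds show that $E_v\chi$ is bounded below and that each fixed moment of $\chi$ under $P_v$ is bounded. Hence $\Sigma_v$ is diagonal with entries bounded below, and Assumptions 1–3 hold.

By Lemma 5, $\chi\to\varsigma_{\lambda\wedge\alpha}$ in $P_v$-probability. The moments of $x_1$ under $P_v$ thus converge to those of $N(0,\varsigma_{\lambda\wedge\alpha})$. By symmetry, only the coefficient of $x_1$ in $\theta_v$ is nonzero. It equals $E_vx_1^4/E_vx_1^2\to3\varsigma_{\lambda\wedge\alpha}$, while its target value is $3\varsigma$. This gives the first term of (6).

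For $\lambda<\alpha$, the variance term vanishes, as in Theorem 3(a). For $\lambda>\alpha$, the density $v^2/E(v^2)$ is a function of $\chi$ and is bounded by a constant multiple of $v$. The same moment convergence holds under this density, so

$$E(v^2r_v^2)/E(v^2)\to\sigma^2+6\varsigma_\alpha^3.$$

Equation (2) and Lemma 5(iii) now give the second term of (6).
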